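# The Computational Limits of Collective Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collective matrix completion predicts the missing entries of $V$ source matrices that share their rows. Alaya and Klopp do this by penalizing the nuclear norm of the concatenated matrix. We ask how much better an efficient procedure can do in the distribution-free setting, if it may exploit any known latent-label model for the sources. For every such model, the answer is the minimax regret plus an explicit functional $\Phi$, built from a multi-source Kesten–Stigum norm. When the expected number of observations per row and column is bounded, a polynomial-time estimator attains this sum up to an absolute constant, for every mean matrix. No low-degree polynomial estimator goes below a constant multiple of $\Phi$. For a square collective matrix with equal sources and sign-symmetric classifiers, it follows that nuclear norm penalization can be improved by a factor of order $V^{1/4}$, and by no more at low degree. We also give one model in which pooling helps only inefficient procedures, and one in which it helps only efficient ones.

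## 1 Introduction

A recommender system often records the feedback of the same users on several kinds of items. Alaya and Klopp (2019) complete these source matrices jointly, by minimizing an empirical risk plus the nuclear norm of their concatenation. They treat exponential families first, and then Lipschitz losses with no model for the observations. Their bounds depend on the joint rank, and they conclude that pooling the sources is better than completing them one at a time.

**Motivations.** When the sources have a common loss, their estimator never uses the source to which a column belongs. Moreover, sources can be closely related without having a low joint rank. For instance, they may depend on uncorrelated functions of a few user attributes. A better procedure might use such structure, but exhaustive search over it takes exponential time. We therefore ask how much of the benefit of pooling is available to efficient procedures.

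**Main contributions and related literature.** We consider binary sources, the hinge loss and uniform sampling. We impose neither a noise model nor a Bernstein condition, and measure the regret against an arbitrary latent-label model. Let $\mathfrak M$ be the minimax regret of estimators taking values in the model, and let $\Phi$ be the functional (2) below. We prove the following.

- Low-degree estimators have regret at least of order $\Phi$ (Theorem 1).
- A polynomial-time estimator has regret at most of order $\mathfrak M+\Phi$ (Theorem 2 and Corollary 1). The constants in both bounds are absolute.
- The nuclear norm is within a factor $V^{1/4}$ of this limit for all symmetric models in the square case, and this factor is attained (Theorem 3).

Earlier guarantees give sufficient conditions for particular classes. They cover joint low rank (Gunasekar et al., 2015), Lipschitz losses (Alquier et al., 2019), norm balls (Srebro and Shraibman, 2005) and decomposable matrices (Hazan et al., 2012). Computational limits are known for particular multi-source signal models (Lei et al., 2024; Kireeva et al., 2024; Agterberg, 2026). We know of no earlier matching bounds for arbitrary classes.

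Several ingredients come from elsewhere. Turning a dual witness into a hard instance follows Dachman-Soled et al. (2015) and Diakonikolas et al. (2021). Our lower bound uses the cumulant method of Schramm and Wein (2022), and is closest to the bound of Sohn and Wein (2025) for a fixed block model below the Kesten–Stigum threshold of Decelle et al. (2011). The norm (1) comes from the operator Hilbert space of Pisier (1996). The same operator, and recursions like that of Lemma B.1, occur in multi-view state evolution (Rossetti and Reeves, 2023).

Self-avoiding walks were used for block models by Massoulié (2014) and Hopkins and Steurer (2017). Abbe et al. (2023) estimate the part of a single graphon that lies above the threshold. Our Lemma 2 is a multi-source weak regularity lemma, in the spirit of Frieze and Kannan (1999), that holds for an arbitrary mean matrix.

**Organization of the paper.** Section 2 describes the problem. Sections 3 and 4 state the lower and upper bounds. Section 5 applies them to the nuclear norm and to examples. The proofs are in the appendices.

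### 1.1 Preliminaries

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For an orthogonal projector $P$, put $P^\perp=I-P$. The letter $C$ denotes absolute constants, which the symbols $\lesssim$ and $\asymp$ hide. The variables $\varepsilon$ are independent uniform signs.

A *collection* $W=(W^1,\dots,W^V)$ consists of matrices with a common number of rows. If $W^v$ has size $n_0\times n_v$, put $\bar W_v=W^v/\sqrt{n_0n_v}$. The collection is *centered* if every row and column of every $W^v$ sums to zero.

**Definition 1.** A *model* consists of finite label sets $\mathcal X,\mathcal Y_1,\dots,\mathcal Y_V$ and functions $h^v:\mathcal X\times\mathcal Y_v\to[-1,1]$. Its class $\mathcal H$ contains the collections, of all sizes, of the form
$$H^v_{ij}=h^v(x_i,y^v_j).$$
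The model is *symmetric* if it is $\pm1$-valued and $\mathcal H$ is closed under changing the sign of a row or column of the concatenated matrix.

The label sets may be arbitrarily large. For example, bounded collections of joint rank $r$ are covered, to any entrywise accuracy, by discretizing their factors.

## 2 Distribution-free collective completion

There are $d_0=d_u$ users, and source $v$ has $d_v$ items. Put $D=\sum_{v\ge1}d_v$ and $d=d_u+D$. The entries $X^v_{ij}\in\{\pm1\}$ are independent, with arbitrary means $A^v_{ij}$. We observe $Y^v_{ij}=B^v_{ij}X^v_{ij}$, where the mask $B$ is independent of $X$ and has i.i.d. Bernoulli$(p)$ entries. Set
$$c_s=pd_s\quad(0\le s\le V),\qquad \mu=p(d_u\vee D),\qquad w_v=d_v/D.$$

For two collections of equal size, let $\langle Q,W\rangle=\sum_vw_v\operatorname{tr}(\bar Q_v^\top\bar W_v)$. The hinge risk, divided by $p$, is
$$R(Q)=\frac1{d_uD}\sum_{v,i,j}\mathbb E(1-X^v_{ij}Q^v_{ij})_+\ \ge\ 1-\langle Q,A\rangle,$$
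with equality if $\|Q\|_\infty\le1$. Let $\mathcal H_d$ contain the members of $\mathcal H$ of the observed size, and define
$$\operatorname{Reg}(Q)=R(Q)-\min_{H\in\mathcal H_d}R(H),\qquad \mathfrak M=\inf_{\hat H}\sup_A\mathbb E\operatorname{Reg}(\hat H).$$
The infimum is over estimators with values in $\mathcal H_d$. When the Bayes classifier belongs to the model, the regret is the excess risk of Alaya and Klopp, divided by $p$.

**Definition 2.** The *Kesten–Stigum norm* of a collection $K=(K_1,\dots,K_V)$ is
$$\|K\|_{\rm KS}=\Big\|\sum_{v=1}^Vc_0c_v\,(K_vK_v^\top)\otimes(K_vK_v^\top)\Big\|^{1/4}.\tag{1}$$
With $H$ and $W$ ranging over all common sizes, put
$$\Phi=\sup\big\{\langle H,W\rangle:\ H\in\mathcal H,\ W\text{ centered},\ \|W\|_\infty\le1,\ \|\bar W\|_{\rm KS}\le1\big\}.\tag{2}$$

Except in Theorem 1, we work with a number of observations proportional to $d$.

**Assumption 1.** The model and the numbers $c_0\ge1$ and $c_1,\dots,c_V\ge\log(eV)$ are fixed, and $d\to\infty$.

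All $o(1)$ terms are uniform in $A$.

## 3 Lower bound

An estimator has *degree* $L$ if each of its entries is a polynomial of degree at most $L$ in the observed values. The coefficients may depend arbitrarily on the mask and on the model.

**Theorem 1.** *Let $\mu\ge1$. For every model there is a prior on $A$ under which every estimator $\hat Q$ of degree $L\ge1$ satisfies*
$$\mathbb E\operatorname{Reg}(\hat Q)\ge\frac\Phi5-C\sigma\sqrt{L^{12}\mu^{11}p},\qquad\sigma^2=\frac{\mathbb E\|\hat Q\|_F^2}{d_uD}.$$

For bounded $\sigma$, the last term vanishes when $L\mu=o(d^{1/12})$. The number of sources and the model may grow with $d$.

**Remark 1.** Theorem 1 is unconditional, but it concerns only polynomial estimators. Such bounds are standard evidence of hardness. They do not prove it, and general forms of the low-degree conjecture have counterexamples (Buhai et al., 2025; Mao, 2026).

## 4 Upper bound

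The statistical cost is measured by the Rademacher averages of a single user and a single item:
$$\mathfrak R_{\rm user}=\max_{(y_{vl})}\ \mathbb E\max_{x}\frac1{pD}\sum_v\sum_{l\le\lceil c_v\rceil}\varepsilon_{vl}h^v(x,y_{vl}),$$
$$\mathfrak R_{\rm item}=\max_{(x_l)}\ \sum_vw_v\,\mathbb E\max_{y}\frac1{c_0}\sum_{l\le\lceil c_0\rceil}\varepsilon_lh^v(x_l,y).$$
Put $\mathfrak R=\mathfrak R_{\rm user}+\mathfrak R_{\rm item}$.

### 4.1 Estimation procedure

View the users and items as vertices of a bipartite graph. Vertex $i$ lies in block $s(i)\in\{0,\dots,V\}$, where block $0$ contains the users. Write $s\sim t$ if exactly one of $s,t$ is $0$. For any collection, write $K_{0v}=K_v$ and $K_{v0}=K_v^\top$.

*Step 0: splitting.* Put $p'=p/3$. Assign each observation to subsample $r\in\{1,2,3\}$ with probability $(1-p')^{r-1}/3$, and discard it otherwise. In subsample $r$, fill each position taken by an earlier subsample with an artificial uniform sign, with probability $p'$. Given the earlier subsamples, $Y^{(r)}$ follows Section 2 with rate $p'$. Its mean matrix differs from $A$ in $O(d)$ positions on average.

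*Step 1: subspaces.* Let $\eta>0$ be small in terms of $c_0,\dots,c_V$. Put $k=V\lceil\eta^{-2}\rceil$ and $\ell=\lceil40\log\log d\rceil$. Fix a finite $\eta$-net of the operator-norm unit ball of $\mathbb R^{k\times k}$. For each collection $K$ with blocks in the net, form the symmetric $dk\times dk$ matrix
$$(M_K)_{ij}=\sum_{\substack{i=i_0,\dots,i_\ell=j\\ \text{distinct}}}\ \prod_{r=1}^\ell Y^{(1)}_{i_{r-1}i_r}K_{s(i_{r-1})s(i_r)}.$$
Keep the $\lceil d/\log^8d\rceil$ eigenvectors whose eigenvalues are largest in absolute value. Read each as a tuple of $d_s\times k$ matrices. Let $\Pi_s$ project onto the span of all the columns obtained in block $s$, over all $K$.

*Step 2: partitions.* Let $U_s$ be $\Pi_s$ with its columns of squared norm above $\log^{-4}d$ set to zero. For $s\sim t$, keep the top $\lceil\mu\rceil$ unit eigenvectors $u$ of
$$\hat S_{st}=\frac{U_s\big(Y^{(2)}_{st}Y^{(2)}_{ts}-p'd_tI\big)U_s^\top}{p'^2d_sd_t}.$$
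Put $T=V\lceil\mu\rceil$. In block $s$, one exceptional cell contains the indices where some kept vector has $|u_i|>T/\sqrt{d_s}$. Group the remaining indices by the values of $\lfloor T\sqrt{d_s}\,u_i\rfloor$ for all kept $u$. The number of cells is bounded. Let $P_s$ average over the cells of block $s$, and put $P=\operatorname{diag}(P_1,\dots,P_V)$.

*Step 3: fitting.* Let
$$\mathscr P(H)=H-P_0^\perp HP^\perp=P_0H+HP-P_0HP.$$
Consider the labelings in which, in each cell, every label but one is used a multiple of $\lfloor d/\log d\rfloor$ times. Among them, let $\hat H$ maximize $\langle\mathscr P(H),Y^{(3)}\rangle$.

If some vertex has more than $\log d$ observations, output an arbitrary member of $\mathcal H_d$ instead. This has probability $d^{-\omega(1)}$.

**Theorem 2.** *Under Assumption 1, $\hat H$ is computable in time $d^{C}$ for large $d$, and*
$$\sup_A\mathbb E\operatorname{Reg}(\hat H)\le C(\Phi+\mathfrak R)+o(1).$$

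The proof rests on two lemmas, which do not involve the model.

**Lemma 1.** *With probability $1-o(1)$, $\ \|(\Pi_0^\perp\bar A_v\Pi_v^\perp)_v\|_{\rm KS}\le11$.*

**Lemma 2.** *With probability $1-o(1)$, $\ \|(P_0^\perp\bar A_vP_v^\perp)_v\|_{\rm KS}\le16$.*

The term $\mathfrak R$ is unavoidable even with unlimited computation.

**Proposition 1.** *Under Assumption 1, $\mathfrak R\le C\mathfrak M+o(1)$.*

**Corollary 1.** *Under Assumption 1, $\sup_A\mathbb E\operatorname{Reg}(\hat H)\le C(\mathfrak M+\Phi)+o(1)$.*

Each term has a matching lower bound: $\mathfrak M$ for all estimators with values in the model, and $\Phi$ for all low-degree estimators with bounded $\sigma$.

**Remark 2.** Scalar weights on the sources do not capture (1), which is why Step 1 uses matrix weights. Let $S_v=z_vz_v^\top$, where $z_v$ runs through $\{\pm r^{-1/2}\}^r$. Then $\|\sum_vS_v\otimes S_v\|\ge V/r$, whereas $\|\sum_v\theta_vS_v\|^2\le3V/r^2$ for every unit vector $\theta$.

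## 5 Consequences and examples

Throughout this section, Assumption 1 holds and $d_1=\dots=d_V$.

**Parity models.** Take sets $G_1,\dots,G_V\subset\mathbb F_2^r$ of size $m$, such that each element of their union lies in exactly $g$ of them. A user has label $(a,x)\in\{\pm1\}\times\mathbb F_2^r$, and an item of source $v$ has label $(b,y)\in\{\pm1\}\times G_v$. Put $h^v=ab\,(-1)^{x\cdot y}$. These models are symmetric.

**Lemma 3.** *For a parity model,*
$$\Phi=\min\Big\{1,\frac{\sqrt m}{(g\,c_0c_1)^{1/4}}\Big\},\qquad \mathfrak M+\mathfrak R\lesssim\sqrt{\frac{r+1}{Vc_1}}+\sqrt{\frac{\log(2m)}{c_0}}.$$

### 5.1 The nuclear norm

Let
$$\hat M\in\arg\min_Q\ \sum_{v,i,j}B^v_{ij}(1-X^v_{ij}Q^v_{ij})_++\lambda\|Q\|_*,\qquad\lambda=C_0\sqrt\mu,$$
where $C_0$ is a large absolute constant. Let $\hat Q_{\rm nuc}$ be $\hat M$ clipped to $[-1,1]$. This is the estimator of Alaya and Klopp with two adjustments. Clipping replaces their entrywise constraint. We also omit the logarithmic term in their penalty, which would dominate under Assumption 1.

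**Theorem 3.** *Let $d_u=D$.*

*(a) For every symmetric model,*
$$\sup_A\mathbb E\operatorname{Reg}(\hat Q_{\rm nuc})\le CV^{1/4}\Phi+o(1).$$
*If $h^1=\dots=h^V$, the factor $V^{1/4}$ can be omitted.*

*(b) For the parity model with $m=g=1$ and $r=\lceil\log_2V\rceil$, we have $\mathfrak R\lesssim\Phi=V^{1/4}/\sqrt\mu$ and*
$$\sup_A\mathbb E\operatorname{Reg}(\hat Q_{\rm nuc})\ge\tfrac12V^{1/4}\Phi-o(1).$$
*This remains true for larger $\lambda$ and under an entrywise constraint.*

In case (b), the nuclear norm has regret of order $\sqrt{V/\mu}$. The efficient limit is $V^{1/4}/\sqrt\mu$, and the minimax regret is at most of order $\sqrt{\log(eV)/\mu}$.

### 5.2 Pooling versus separate completion

An estimator is *separate* if its $v$-th block depends only on $Y^v$. In the next statement we omit $o(1)$ terms, and "low-degree" means $L=o(d^{1/12})$ with bounded $\sigma$.

**Corollary 2.** *Let $c_0=c_1=c$.*

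*(a) Pooling can help only inefficient procedures. Take $r=2V$, $G_v=\{e_l+e_{V+v}:l\le V\}$ and $c\ge V$. The best separate estimator has worst-case regret of order $\sqrt{V/c}$, which is attained in polynomial time. Pooling gives $\mathfrak M\lesssim\sqrt{\log(eV)/c}$. Yet low-degree estimators using all the sources still have regret $\gtrsim\sqrt{V/c}$.*

*(b) Pooling can help only efficient procedures. Take $G_v=\mathbb F_2^r$ with $r\ge1$ and $c\ge2^r$. Then $\mathfrak M\asymp\sqrt{r/c}$ for every $V$, whereas*
$$\mathfrak M+\Phi\asymp\sqrt{r/c}+V^{-1/4}\sqrt{2^r/c}.$$

## 6 Conclusion

For every latent-label model, we obtained a polynomial-time upper bound and matching statistical and low-degree lower bounds. They show that the joint nuclear norm loses at most a factor $V^{1/4}$ in the square symmetric case, and that this loss occurs.

The upper bound is asymptotic, and the procedure is not practical because it enumerates a large net. Growing degrees, non-uniform sampling and fast rates under a Bernstein condition are not covered by it.

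## Appendix A. Proofs

**Basic facts about the norm.** For tuples $x=(x_0,\dots,x_V)$ of matrices, put $(x,y)=\sum_sc_s\operatorname{tr}(x_s^\top y_s)$ and $|x|^2=(x,x)$. Products, functions and the semidefinite order act componentwise. We write $UKU^\top$ for $(U_0K_vU_v^\top)_v$. Define
$$\mathcal T_K(x)_s=\sum_{t\sim s}c_tK_{st}x_tK_{ts}.$$

This operator is self-adjoint and exchanges block $0$ with the other blocks. Its square acts on block $0$ as the matrix in (1). Hence $\|\mathcal T_K\|=\|K\|_{\rm KS}^2$.

A completely positive map has its spectral radius as an eigenvalue, with a positive semidefinite eigenvector (Evans and Høegh-Krohn, 1978). Therefore
$$\|K\|_{\rm KS}^2=\max_{x\succeq0,\ |x|=1}\ \sum_{s\sim t}c_sc_t\|x_s^{1/2}K_{st}x_t^{1/2}\|_F^2,$$
so (1) is a norm. Moreover,
$$\|UKU^\top\|_{\rm KS}\le\max_s\|U_s\|^2\,\|K\|_{\rm KS},\qquad\|K\|_{\rm KS}\le\sqrt\mu\,\max_v\|K_v\|.\tag{A.1}$$
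The first bound holds because $\mathcal T_{UKU^\top}=\mathcal U\mathcal T_K\mathcal U^*$, where $\mathcal U(x)=UxU^\top$. The second is immediate from (1).

### A.1 Proof of Theorem 1

Choose $(H,W)$ in (2) with $\langle H,W\rangle\ge4\Phi/5$. Give each user an independent uniform row index of $W$. Give each item of source $v$ an independent uniform column index of $W^v$. For a position $e$, let $W_e$ be the resulting entry, and set $A_e=W_e/4$.

The same indices turn $H$ into a member of $\mathcal H_d$, so
$$\mathbb E\operatorname{Reg}(\hat Q)\ge\Phi/5-\mathbb E\langle\hat Q,A\rangle.$$
It remains to bound $\mathbb E[fA_e]$ for $f=\hat Q_e$.

*Step 1: reduction to cumulants.* Fix the mask and write $f=\sum_\alpha f_\alpha X^\alpha$, where $\alpha$ ranges over sets of at most $L$ observed positions. Generate each $X_{e'}$ as $\varepsilon_{e'}$ with probability $1/2$, and otherwise as a sign of mean $2A_{e'}$. Then
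$$\mathbb E[f\mid\varepsilon]=\sum_\beta2^{-|\beta|}g_\beta\,\varepsilon^\beta,\qquad g_\beta=\sum_{\alpha\supset\beta}f_\alpha\,\mathbb EA^{\alpha\setminus\beta}.$$
Jensen's inequality gives $\mathbb Ef^2\ge\sum_\beta4^{-|\beta|}g_\beta^2$.

Let $\kappa_\beta$ be the joint cumulant of $W_e$ and $(W_{e'})_{e'\in\beta}$. The moment–cumulant recursion gives $\mathbb E[fA_e]=\sum_\beta4^{-|\beta|-1}\kappa_\beta g_\beta$. Applying Cauchy–Schwarz over $\beta$ and the mask, we get
$$(\mathbb E[fA_e])^2\le\mathbb Ef^2\sum_{|\beta|\le L}(p/4)^{|\beta|}\kappa_\beta^2.\tag{A.2}$$

*Step 2: decomposition into segments.* View $\beta+e$ as a multigraph. If it is disconnected, then $\kappa_\beta=0$ by independence. If it has a vertex of degree one, then $\kappa_\beta=0$ because $W$ is centered.

Otherwise, let $g\in[1,L]$ be its cycle rank. Mark the endpoints of $e$ and all vertices of degree at least three. There are $u\le2g$ marked vertices. They cut the graph into $n=u+g-1\le3g$ segments whose inner vertices have degree two. One segment is $e$.

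In the partition formula for $\kappa_\beta$, a partition that splits a segment contributes zero, again by centering. There are at most $n^n$ ordered partitions of the segments. Hence
$$|\kappa_\beta|\le n^n\prod_\pi\omega_\pi,$$
where $\omega_\pi\le1$ is the largest absolute conditional mean of the product along segment $\pi$, given the indices at its endpoints.

*Step 3: summing over one segment.* Fix the endpoints and the length $l$. If $l\le3$, then $\sum_\pi p^l\omega_\pi^2\le p\mu^{l-1}$.

If $l\ge4$ and the inner vertices lie in blocks $s_1,\dots,s_{l-1}$, then
$$\omega_\pi\le\|\bar W_{s_1s_2}\cdots\bar W_{s_{l-2}s_{l-1}}\|_F,$$
because the two end edges contribute vectors of norm at most one. With $\mathcal T=\mathcal T_{\bar W}$, it follows that
$$\sum_\pi p^l\omega_\pi^2\le p\,(I,\mathcal T^{l-2}I)\le p\,|\mathcal TI|^2\le2p\mu^3.$$
Here we used $\|\mathcal T\|\le1$, $\operatorname{tr}(\mathcal TI)_s\le\mu$ and $\sum_sc_s\le2\mu$. Summing over $l$ with weights $4^{-l}$ gives at most $p\mu^3$.

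*Step 4: summing over graphs.* There are at most $d^{u-2}$ choices for the other marked vertices, and at most $u^{2n}$ choices for the endpoints of the segments. Since $pd\le2\mu$, the sum in (A.2) is at most
$$\sum_{g=1}^L\sum_{u=2}^{2g}d^{u-2}(un)^{2n}(p\mu^3)^{u+g-2}\le\sum_{g=1}^L(CL^{12}\mu^{11}p)^g.$$
If the ratio of this series exceeds $1/2$, use $|A_e|\le1$ instead. In both cases, $(\mathbb E[fA_e])^2\le CL^{12}\mu^{11}p\,\mathbb Ef^2$. Averaging over $e$ completes the proof. ∎

### A.2 Proof of Theorem 2

*Running time.* Step 1 enumerates at most $d(\log d)^\ell=d^{1+o(1)}$ paths. Steps 1 and 2 use a bounded number of eigendecompositions.

In Step 3 there are $(\log d)^{O(1)}$ choices for the label counts in the cells. Fix the counts. Then $P_0HP$ is fixed, each row of $HP$ depends only on that user's label, and each column of $P_0H$ depends only on that item's label. The maximization thus splits into assignment problems.

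*Regret.* Changing $O(d/\log d)$ labels turns a best member of $\mathcal H_d$ into an admissible $H^*$, at a cost of $o(1)$ in risk. This $H^*$ does not depend on $Y^{(3)}$.

The collection $W=A-\mathscr P(A)$ is centered, and $\|W\|_\infty\le4$. On the event of Lemma 2, we have $|\langle H,W\rangle|\le16\Phi$ for all $H\in\mathcal H_d$. Since $\mathscr P$ is self-adjoint,
$$\mathbb E\operatorname{Reg}(\hat H)\le32\Phi+\mathbb E\langle\mathscr P(H^*-\hat H),A\rangle+o(1).$$

Condition on the first two subsamples. Let $Z$ be $Y^{(3)}/p'$ minus its conditional mean. Replacing $A$ by that mean costs $o(1)$, by Step 0 and $\|\mathscr P(H)\|_\infty\le3$. By the definition of $\hat H$, the middle term is then at most $\mathbb E\max_H\langle\mathscr P(H),Z\rangle+o(1)$.

Symmetrize, and enlarge the mask from rate $p'$ to rate $p$. This bounds the expectation by $6\,\mathbb E\max_H\langle\mathscr P(H),\Xi\rangle$, with $\Xi$ as in Lemma B.3. That lemma handles $P_0H$ and $HP$. It also handles $-P_0HP$, because $\Xi$ is symmetric in law and $P_0H$ lies in the convex hull of $\mathcal H_d$. The total is at most $C\mathfrak R+o(1)$. ∎

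### A.3 Proof of Lemma 1

In this proof, $c_s$, $\mu$ and the norm (1) refer to the rate $p'$. We prove the bound $6$, which becomes $6\sqrt3<11$ at rate $p$. Constants $C'$ depend on the $c_s$, but not on $\eta$, $k$ or $A$.

*Step 1: ideal weights.* Take $\Gamma$ and $\Sigma$ from Lemma B.1, and put
$$K=\tfrac12\Sigma^{1/2}\bar A\Sigma^{1/2},\qquad f=\Gamma\Sigma^{1/2}.$$
Then $\|\mathcal T_K\|\le1/2$ and $\|f_s\|_F^2\le\operatorname{tr}\Gamma_s\le\mu$. Let $\mathcal A_K$ be the operator of Lemma B.2. The fixed-point equation and the identity $\Gamma\Sigma=I-\Sigma$ give
$$\mathcal A_Kf=f,\qquad f^\top f+(I-\Sigma)=\Gamma,\qquad\mathcal T_K\Gamma=\tfrac12(I-\Sigma).$$
By induction on $n$, the last two identities imply
$$\sum_{t=1}^n\mathcal T_K^t(f^\top f)\preceq\tfrac12(I-\Sigma)\preceq\tfrac12I.\tag{A.3}$$

*Step 2: weights from the net.* Since $\|K_v\|_F\le1$, at most $\eta^{-2}$ singular values of $K_v$ exceed $\eta$. So there are isometries $J_s\in\mathbb R^{d_s\times k}$ and a net point $\hat K$ such that $\tilde K=J\hat KJ^\top$ satisfies $\|\tilde K_v-K_v\|\le2\eta$. For small $\eta$,
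$$\|\mathcal T_{\tilde K}-\mathcal T_K\|\le C'\eta,\qquad\|\mathcal T_{\tilde K}\|\le0.6,\qquad|\mathcal A_{\tilde K}f-f|\le C'\eta.$$

Let $g^0$ be the projection of $f$ on the spectral subspace of $\mathcal A_{\tilde K}$ for $[0.9,\infty)$. On that subspace define $g^t=\mathcal A_{\tilde K}^{-t}g^0$. For $z\ge0.9$ we have $|z^{-t}-1|\le t\,0.9^{-t}|z-1|$. Therefore
$$|g^t|\le C'0.9^{-t},\qquad|g^t-f|\le C'(t+1)\,0.9^{-t}\eta.$$
Also $\|\mathcal T_{\tilde K}^t-\mathcal T_K^t\|\le C't\,0.6^t\eta$. Since $0.6<0.9^2$, termwise comparison with (A.3) gives
$$\sum_{t=1}^\ell\mathcal T_{\tilde K}^t\big((g^t)^\top g^t\big)\preceq(\tfrac12+C'\eta)I.\tag{A.4}$$

*Step 3: the walk estimate nearly lies in the subspaces.* Each $g^t$ is in the range of $\mathcal A_{\tilde K}$, so $g^t=g^tJJ^\top$. Through $J$, we may thus identify $M_{\tilde K}$ with $M_{\hat K}$.

Since $g^\ell=\mathcal A_{\tilde K}g^{\ell+1}$ and $\|A\|_\infty\le1$, the vertex vectors of $g^\ell$ have norm at most $C'0.9^{-\ell}=d^{o(1)}$. Lemma B.2 and (A.4) show that, with probability $1-o(1)$,
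$$\psi:=M_{\tilde K}g^\ell=g^0+\xi,\qquad\max_s\|\xi_s\|\le1.$$

By the same lemma and Markov's inequality, $\|M_{\hat K}\|_F^2\le d\,0.6^\ell\log d$ with probability $1-o(1)$. Every discarded eigenvalue then has square at most $0.6^\ell\log^9d$. Consequently,
$$|\Pi^\perp\psi|^2\le C'(0.6/0.81)^\ell\log^9d=o(1).$$

*Step 4: conclusion.* We have $f\Sigma^{1/2}=I-\Sigma$ and $|g^0-f|\le C'\eta$. Up to errors of operator norm $C'\eta+o(1)$,
$$\Pi^\perp\approx\Pi^\perp(I-\psi\Sigma^{1/2})\approx\Pi^\perp(\Sigma^{1/2}-\xi)\,\Sigma^{1/2}.$$
The factor $\Pi^\perp(\Sigma^{1/2}-\xi)$ has norm at most $2$. By (A.1) and Lemma B.1,
$$\|\Pi^\perp\bar A\Pi^\perp\|_{\rm KS}\le4\sqrt2+C'\eta+o(1)\le6$$
for small $\eta$ and large $d$. ∎

### A.4 Proof of Lemma 2

Condition on $Y^{(1)}$. Since $\Pi_s$ has rank $O(d/\log^8d)$, only $O(d/\log^4d)$ of its columns are removed. As $A$ is bounded,
$$\mathbb E\hat S_{st}=\Pi_s\bar A_{st}\bar A_{ts}\Pi_s+o(1)$$
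in operator norm.

For independent centered symmetric matrices $Z_j$ of size at most $d$, Tropp (2016) proves
$$\mathbb E\Big\|\sum_jZ_j\Big\|\le C\Big(\log d\,\Big\|\sum_j\mathbb EZ_j^2\Big\|\Big)^{1/2}+C\log d\,\big(\mathbb E\max_j\|Z_j\|^2\big)^{1/2}.$$
Apply this to $Z_j=z_jz_j^\top-\mathbb Ez_jz_j^\top$, where the $z_j$ are the columns of $U_sY^{(2)}_{st}$. Outside an event of probability $d^{-\omega(1)}$, all degrees are at most $\log d$, so that $\|z_j\|^2\le\log^{-2}d$. Also $\|\sum_j\mathbb Ez_jz_j^\top\|=O(1)$. Hence $\|\hat S_{st}-\mathbb E\hat S_{st}\|\to0$ in probability.

The matrix $\Pi_s\bar A_{st}\bar A_{ts}\Pi_s$ has trace at most one. Summing over the kept eigenvectors of $\hat S_{st}$, we therefore have, with probability $1-o(1)$,
$$\Pi_s\bar A_{st}\bar A_{ts}\Pi_s\preceq\sum_uuu^\top+(\mu^{-1}+o(1))I.$$

Let $E_s$ set the exceptional cell to zero. It commutes with $P_s$, so $R_s=E_sP_s^\perp$ is a projector. The rounding in Step 2 gives $\|R_su\|\le1/T$. Thus $\|R_s\Pi_s\bar A_{st}\|^2\le3/\mu$ for large $d$.

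The exceptional cell contains at most a fraction $V\lceil\mu\rceil/T^2\le1/\mu$ of its block. So
$$\|P_0^\perp\bar A_vP_v^\perp-R_0\bar A_vR_v\|\le\|\bar A_v-E_0\bar A_vE_v\|_F\le\sqrt{2/\mu}.$$
Finally,
$$R_0\bar A_vR_v=R_0(\Pi_0^\perp\bar A_v\Pi_v^\perp)R_v+(R_0\Pi_0\bar A_v)R_v+R_0\Pi_0^\perp(\bar A_v\Pi_vR_v).$$
Lemma 1 and (A.1) bound the required norm by $11+2\sqrt3+\sqrt2<16$. ∎

### A.5 Proof of Proposition 1

Let $N$ be a large absolute integer and put $q=\lfloor1/(2Np)\rfloor$. In source $v$, form $N\lceil c_v\rceil$ disjoint groups of $q$ items. Let $A$ equal an independent uniform sign on each user–group pair, and zero on the remaining items.

Take labels $y_{vl}$ attaining $\mathfrak R_{\rm user}$ and give each to $N$ groups. A sum of $N$ signs has mean absolute value at least $\sqrt{N/2}$. Choosing the best label for each user and applying Jensen's inequality, we get
$$\mathbb E\max_H\langle H,A\rangle\ge qp\sqrt{N/2}\ \mathfrak R_{\rm user}.$$

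Any estimator in $\mathcal H_d$ satisfies $\mathbb E\langle\hat H,A\rangle\le\mathbb E\max_H\langle H,\mathbb E[A\mid Y]\rangle$. The posterior mean equals $A$ on the user–group pairs containing an observation, and vanishes elsewhere.

Let $P$ average over the groups, and over the remaining items of each source. As a process in $H$, $\langle H,\mathbb E[A\mid Y]\rangle$ has the law of $qp\langle HP,\Xi\rangle$ with only the first observation of each pair retained. Restoring the other terms increases the expected maximum. By Lemma B.3,
$$\mathfrak M\ge qp\,(\sqrt{N/2}-C)\,\mathfrak R_{\rm user}-o(1).$$
Since $qp\to1/(2N)$, this proves the bound for $\mathfrak R_{\rm user}$. For $\mathfrak R_{\rm item}$, form $N\lceil c_0\rceil$ groups of users and draw one sign for each group–item pair. ∎

### A.6 Proof of Lemma 3

Let $(H,W)$ be feasible in (2), with $n_0$ rows, and put $S_v=\bar W_v\bar W_v^\top$. For each $y$, let $u_y$ be the unit vector with entries $a_i(-1)^{x_i\cdot y}/\sqrt{n_0}$. By Cauchy–Schwarz,
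$$\langle H,W\rangle^2\le\frac1V\sum_v\sum_{y\in G_v}u_y^\top S_vu_y.$$
Testing (1) on $u_y\otimes u_y$ gives $c_0c_1\sum_v(u_y^\top S_vu_y)^2\le1$. So each of the $Vm/g$ values of $y$ contributes at most $\sqrt{g/(c_0c_1)}$ to the double sum. Together with $\Phi\le1$, this proves the upper bound.

Conversely, let $H$ use every label once, and put $W=\theta H$. This collection is centered, the $u_y$ are orthonormal, and $S_v=\frac{\theta^2}m\sum_{y\in G_v}u_yu_y^\top$. Thus $\|\bar W\|_{\rm KS}^4=gc_0c_1\theta^4/m^2$ and $\langle H,W\rangle=\theta$, which gives equality.

The bound on $\mathfrak R$ is the maximal inequality for finitely many Rademacher sums. The bound on $\mathfrak M$ follows from the same inequality and symmetrization, applied to empirical risk minimization, since $\log|\mathcal H_d|\le d_u(r+1)+D\log(2m)$. ∎

### A.7 Proof of Theorem 3

Let $Y'$ and $C_1$ be as in Lemma B.4, and take $C_0\ge\max(2C_1+4,16)$. Write $\phi$ for clipping and $Q\cdot W$ for the unnormalized inner product.

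(a) Let $H$ be a best member of $\mathcal H_d$, and let $F$ be any deterministic matrix. Clipping does not increase the hinge loss. Comparing $\hat M$ with $F$ therefore gives
$$p\,\mathbb E[A\cdot(H-\hat Q_{\rm nuc})]\le p\|H-F\|_1+\lambda\|F\|_*+\mathbb E\sup_Q\big[(Y-pA)\cdot\phi(Q)-\lambda\|Q\|_*\big].$$
Comparing $\hat M$ with $0$ shows that the supremum may be restricted to $\|Q\|_*\le d^2$.

Symmetrization replaces $Y-pA$ by $2Y$, with $Y$ drawn under $A=0$. Replacing $Y$ by $Y'$ then costs at most $4d$. Conditionally on the mask, we remove $\phi$ by the contraction inequality
$$\mathbb E\sup_q\Big[G(q)+\sum_i\varepsilon_i\phi(q_i)\Big]\le\mathbb E\sup_q\Big[G(q)+\sum_i\varepsilon_iq_i\Big],$$
which holds for any $G$ and any 1-Lipschitz $\phi$ (Meir and Zhang, 2003). The remaining supremum is zero when $2\|Y'\|\le\lambda$, and is always at most $2d^3$. Its expectation is $O(1)$ by Lemma B.4.

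Divide by $pd_u^2$ and minimize over $F$. By duality,
$$\mathbb E\operatorname{Reg}(\hat Q_{\rm nuc})\le\max\big\{\langle H,W\rangle:\|W\|_\infty\le1,\ \|W\|\le\lambda/p\big\}+C/\mu+o(1).$$
For such $W$, put $S_v=\bar W_v\bar W_v^\top$. Then $\|\sum_vc_vS_v\|=p\|W\|^2/d_u\le C_0^2$, and so
$$\|\bar W\|_{\rm KS}^4\le c_0\max_v\|S_v\|\,\Big\|\sum_vc_vS_v\Big\|\le C_0^4V.$$

Now tensor every block of $H$ and $W$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. This centers $W$, keeps $H$ in $\mathcal H$, and preserves $\langle H,W\rangle$ and the norms in (2). Hence $\langle H,W\rangle\le C_0V^{1/4}\Phi$.

If the $h^v$ coincide, first place the entire concatenated matrices $H$ and $W$ in every source. Then (A.1) gives $\|\bar W\|_{\rm KS}\le C_0$.

Finally, the same tensoring applied to $1\times1$ blocks with $W=H/\sqrt\mu$ shows that $\Phi\ge\mu^{-1/2}$. This absorbs the term $C/\mu$.

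(b) The claims on $\Phi$ and $\mathfrak R$ follow from Lemma 3. Distribute the user labels evenly, and let $A=\theta H$ with $\theta=\sqrt{V/\mu}\le1$. Then $p\|A\|=(1+o(1))\sqrt\mu$, so $\|Y'\|\le\lambda/2$ with probability $1-o(1)$. On this event, comparison with $0$ gives
$$\lambda\|\hat M\|_*\le Y'\cdot\hat M+\|Y-Y'\|_1\le\tfrac\lambda2\|\hat M\|_*+\|Y-Y'\|_1.$$
Since $\langle\hat Q_{\rm nuc},A\rangle\le\theta\|\hat M\|_*/d_u$, we obtain
$$\mathbb E\langle\hat Q_{\rm nuc},A\rangle\le8\theta/\lambda+o(1)\le\theta/2+o(1).$$
On the other hand, $\langle H,A\rangle=\theta=V^{1/4}\Phi$. The argument uses only that $0$ is feasible and that $\lambda\ge C_0\sqrt\mu$. ∎

### A.8 Proof of Corollary 2

(a) Here $m=V$ and $g=1$. Lemma 3 and Theorem 1 give the two claims about pooling. Applying Theorem 2 and Lemma 3 to each source alone gives the separate upper bound.

For the separate lower bound, draw the labels uniformly and put $A=\theta H$ with $\theta=\frac14\sqrt{V/c}$. Reveal the item labels. Since $G_v$ is linearly independent, each user has $V$ independent signs in source $v$. Each sign is observed $c/V$ times on average, with Kullback–Leibler divergence at most $3\theta^2$ per observation. By Pinsker's inequality, a prediction in $[-1,1]$ has correlation at most $\sqrt{3/32}<1/2$ with it. Clipping does not increase the risk, so the regret is at least $\theta/2$.

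(b) Here $m=2^r$ and $g=V$. Letting the labels $x_l$ cycle through a basis gives $\mathfrak R_{\rm item}\gtrsim\sqrt{r/c}$. Apply Proposition 1 and Lemma 3. ∎

## Appendix B. Technical lemmas

### B.1 Lemmas for the proof of Lemma 1

**Lemma B.1.** *There is a tuple $\Gamma\succeq0$ such that, with $\Sigma=(I+\Gamma)^{-1}$,*
$$\Gamma=\tfrac12\mathcal T_{\bar A}(I-\Sigma),\qquad\|\Sigma^{1/2}\bar A\Sigma^{1/2}\|_{\rm KS}^2\le2.$$

*Proof.* The map $\Psi(x)=I-(I+\frac12\mathcal T_{\bar A}x)^{-1}$ is continuous and monotone on positive semidefinite tuples. Its values lie between $0$ and $I$. Thus $\Psi^n(I)$ decreases to a fixed point $x^*$, which dominates every $x\succeq0$ with $x\preceq\Psi(x)$. Put $\Gamma=\frac12\mathcal T_{\bar A}x^*$, so that $x^*=I-\Sigma$.

Let $z\succeq0$ be an eigenvector of $\frac12\mathcal T_{\Sigma^{1/2}\bar A\Sigma^{1/2}}$ for its spectral radius $\rho$. Put $y=\Sigma^{1/2}z\Sigma^{1/2}\ne0$. For $\tau>0$,
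$$\Psi(x^*+\tau y)=x^*+\Sigma^{1/2}\,\tau\rho z(I+\tau\rho z)^{-1}\,\Sigma^{1/2}.$$
If $\rho>1$, this dominates $x^*+\tau y$ for small $\tau$, contradicting the maximality of $x^*$. ∎

Identify a tuple $f$, where $f_s\in\mathbb R^{d_s\times k}$, with its *vertex vectors*, the rows of the matrices $\sqrt{d_s}f_s$. The norm $|f|$ is then proportional to the Euclidean norm, and $M_K$ acts on tuples. In the next lemma, $c_s=p'd_s$.

**Lemma B.2.** *Let $K$ be deterministic, with $k\times k$ blocks of norm at most one. Define the self-adjoint operator*
$$\mathcal A_K(f)_s=\sum_{t\sim s}c_t\bar A_{st}f_tK_{ts}.$$
*Let $g^\ell$ be deterministic, with vertex vectors of norm at most $d^{o(1)}$. Put $g^t=\mathcal A_K^{\ell-t}g^\ell$ and $\xi=M_Kg^\ell-g^0$. Then*
$$\xi^\top\xi=\sum_{t=1}^\ell\mathcal T_K^t\big((g^t)^\top g^t\big)+o_{\mathbb P}(1),\qquad\mathbb E\|M_K\|_F^2\le O(d)\|\mathcal T_K\|^\ell+d^{o(1)}.$$

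*Proof.* Consider at most four paths of length $\ell$ with prescribed starting vertices. They have $\ell^{O(\ell)}=d^{o(1)}$ patterns of coincidences. A pattern with $e$ distinct edges and $u$ unprescribed vertices contributes at most $d^{u+o(1)}p'^e=d^{u-e+o(1)}$ to a moment.

A connected pattern therefore contributes at most $d^{o(1)}$. It contributes at most $d^{-1+o(1)}$ if it contains a cycle or two prescribed vertices. In a tree pattern, once each edge has been replaced by its moment, dropping the distinctness constraints also costs $d^{-1+o(1)}$.

Let $\psi_i$ and $G_i$ be the vertex vectors of $M_Kg^\ell$ and $g^0$. An edge used once has moment $p'A_{ij}$, and summing over its far endpoint applies $\mathcal A_K$. So $\mathbb E\psi_i=G_i+O(d^{-1+o(1)})$.

Two paths from $i$ whose union is a tree share an initial segment of some length $t$ and are disjoint afterwards. Their tails produce $g^t$. Each shared edge has moment $p'$ and applies $\mathcal T_K$. Hence
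$$\mathbb E\psi_i\psi_i^\top=G_iG_i^\top+\sum_{t=1}^\ell\mathcal T_K^t\big((g^t)^\top g^t\big)_{s(i)}+O(d^{-1+o(1)}).$$

This gives the mean of $\xi_s^\top\xi_s=d_s^{-1}\sum_{s(i)=s}(\psi_i-G_i)(\psi_i-G_i)^\top$. Each summand has second moments at most $d^{o(1)}$. Only paths sharing an edge contribute to the covariance of two different summands, and these form a connected pattern with two prescribed vertices. So each entry of $\xi_s^\top\xi_s$ has variance at most $d^{-1+o(1)}$.

Finally, two paths with the same endpoints either coincide or form a cycle. Thus
$$\mathbb E\|M_K\|_F^2\le\sum_sd_s\operatorname{tr}(\mathcal T_K^\ell I)_s+d^{o(1)},$$
which gives the second claim. ∎

### B.2 Rademacher averages and trimming

**Lemma B.3.** *Let $\Xi_{ij}=\varepsilon_{ij}B_{ij}/p$. Let $P_0$ and $P$ average over deterministic partitions of the users and of the items of each source, with a bounded number of cells. Under Assumption 1,*
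$$\mathbb E\max_{H\in\mathcal H_d}\langle HP,\Xi\rangle\le C\mathfrak R_{\rm user}+o(1),\qquad\mathbb E\max_{H\in\mathcal H_d}\langle P_0H,\Xi\rangle\le C\mathfrak R_{\rm item}+o(1).$$

*Proof.* The matrix $HP$ depends on the item labels only through their counts in the cells. Fix the counts. The maximum over user labels is then an average of $d_u$ independent maxima, one per user. Each is bounded in absolute value by that user's degree divided by $pD$, and so is sub-exponential. There are polynomially many choices of counts. By Bernstein's inequality, it suffices to bound the expected maximum for one user and fixed counts.

Condition on the mask, and let $N_v$ be this user's number of observations in source $v$. By Jensen's inequality, we may replace each cell average by a random label from that cell. Split the observations into $\max_v\lceil N_v/c_v\rceil$ batches, each with at most $\lceil c_v\rceil$ observations from source $v$. Each batch contributes at most $\mathfrak R_{\rm user}$.

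The expected number of batches is at most $C$, because $\mathbb P(N_v\ge tc_v)\le e^{-(t-2)c_v}$ and $c_v\ge\log(eV)$.

The argument for items is the same. All columns of the mask have the same law, so we may use the same observed users and the same random labels for every source. The expected number of batches is then at most two. ∎

**Lemma B.4.** *Let $Y'$ be $Y$ with every row and column having more than $2pd$ observations set to zero. Under Assumption 1, $\mathbb E\|Y-Y'\|_1\le2d$. With probability $1-O(d^{-3})$, we have $\|Y'-pA\|\le C_1\sqrt\mu$ for an absolute constant $C_1$.*

*Proof.* A degree $N$ has mean and variance at most $pd$. Hence $\mathbb P(N>2pd)\le1/(pd)$ and
$$\mathbb E[N\mathbf 1_{N>2pd}]\le2\operatorname{Var}(N)/(pd)\le2.$$
This gives the first claim. Degrees on one side of the graph are independent, so at most $10/p$ vertices are removed, except with exponentially small probability.

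Le et al. (2017, Theorem 1.1) prove the following for a graph on $d$ vertices with independent edges of probability at most $p$. With probability at least $1-d^{-3}$, whenever isolating at most $10/p$ vertices leaves maximal degree $\Delta$, the new adjacency matrix is within $C(\sqrt{pd}+\sqrt\Delta)$ of the original mean in operator norm. Apply this to the graphs of positive and of negative entries of $Y$, and subtract. ∎
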